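# Adaptive estimation from the section radii of a sphere packing needs two sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study adaptation in the Wicksell problem when the spheres form a stationary packing with bounded radii, so that the observed radii are dependent. The number of spheres per unit volume exceeding a given size is estimated in $L_2$ from the radii seen in isotropic plane sections. We use Sobolev classes of smoothness $\beta\ge3/2$ with a bound on spatial inhomogeneity. With one section, adaptation is impossible. An estimator that is rate optimal for some $\beta\ge9$ incurs the full minimax risk of that class, with its exact constant, even on packings whose squared radii are uniformly distributed on the range of estimation. For $\beta<9$ it incurs at least the risk of the class $\beta=9$. With two independent sections, an explicit estimator satisfies an oracle inequality with leading constant one and is exactly adaptive for all $\beta\ge3/2$.

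## 1 Introduction

A *packing* is a stationary random system of disjoint open balls in $\mathbb R^3$, with centres $c_i$ and squared radii $X_i=r_i^2\in(0,4]$. No independence, mixing or ergodicity is assumed. Let $\nu(dx)$ be the mean number of balls per unit volume with $X_i\in dx$, and let $0<\lambda=\nu(0,4]<\infty$.

To take a *section*, apply an independent uniform rotation $O$, write $Oc_i=(z_i,t_i)\in\mathbb R^2\times\mathbb R$, and record the unordered numbers

$$Y_i=X_i-t_i^2\qquad\text{for all } i \text{ with } |z_i|\le R,\ t_i^2<X_i. \tag{1}$$

These are the squared radii of the circles centred in a window of known area $A=\pi R^2$, $R\ge1$. We want to estimate

$$V(x)=\nu(x,4]=\lambda(1-F(x)),$$

where $F$ is the distribution function of the squared radii. The error is measured in the norm $\|\cdot\|$ of $L_2[0,1]$. If all $X_i\le1$, this covers the whole range of sizes.

Put $I\varphi(y)=\int_y^\infty\varphi(x)(x-y)^{-1/2}dx$, so that $I^2\varphi(y)=\pi\int_y^\infty\varphi$. By Campbell's formula the points (1) have intensity $Ag$, where

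$$g(y)=\int_{x>y}(x-y)^{-1/2}\nu(dx),\qquad V=\pi^{-1}Ig. \tag{2}$$

Thus $V$ is a fractional derivative of $g$ of order $-1/2$. This is the equation of Wicksell (1925). It is known to hold without independence (Mecke and Stoyan 1980; Jensen 1984).

The optimality theory, however, takes the $Y_i$ to be independent. In that model Groeneboom and Jongbloed (1995) obtained limit laws with variance of order $n^{-1}\log n$. Golubev and Levit (1998) constructed efficient estimators. Gili, Jongbloed and van der Vaart (2023) showed that the isotonic estimator adapts to local smoothness. For the white noise analogue with $L_2$ loss, Golubev and Enikeeva (2001) found the minimax risk, and Enikeeva (2004) showed that unbiased risk estimation is exactly adaptive. Heinrich (2007) proved limit laws for dependent, Brillinger-mixing centres, but with independent radii.

Solid spheres cannot overlap, and in a dense material their sizes and positions are strongly dependent. We ask whether exact adaptation survives this dependence. The answer depends on the number of sections.

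* With one section, the minimax risk keeps its familiar form, but no estimator based on (1) can adapt. If an estimator is rate optimal for a smoothness $\beta\ge9$, its worst-case risk does not improve on any smoother class, not even in the constant (Theorem 1).
* With two independent sections, an oracle inequality with leading constant one holds, and exact adaptation follows (Theorem 2).

The obstruction comes from crystals. Most planes cut a suitable crystal in a sample that is far more regular than an independent one. The variance is carried by rare planes, and the radii on such a plane look like a typical section of another packing with a rougher size distribution. Splitting the window does not help, because its parts share one orientation.

Section 2 states the results and describes the estimators. Section 3 collects the lemmas, and Section 4 contains the proofs and concluding remarks.

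## 2 Adaptive estimation

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $v_k=\int_0^1Vp_k$. By (2), an unbiased estimator of $v_k$ is

$$\widehat v_k=\frac1A\sum_i\psi_k(Y_i),\qquad \psi_k(y)=\frac1\pi\int_0^{y\wedge1}\frac{p_k(x)\,dx}{\sqrt{y-x}}=\frac{2\,\mathrm{Re}\,w^{2k+1}}{\pi\sqrt{2k+1}}. \tag{3}$$

Here $w=e^{\mathrm ia}$ if $y=\cos^2a$ with $a\in[0,\pi/2]$, and $w=e^{-a}$ if $y=\cosh^2a$ with $a>0$. The first case is formula 22.13.10 of Abramowitz and Stegun (1964). The second follows from the generating function of the Legendre polynomials. So we meet the weights $k^{-1/2}$ of the white noise problem.

We observe $M=1$ or $M=2$ independent copies of (1). For a fixed periodic specimen with an arbitrary period cell, this means $M$ windows placed independently with uniform position and orientation. Let $\bar v_k$ be the average of the $M$ estimates (3). The *projection estimator* with bandwidth $W$ is

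$$\widehat V_W=\sum_{k<W}\bar v_kp_k .$$

If large and small spheres lie in different regions, a window is unrepresentative however it is analysed. To measure this effect, suppose that the true radii of the spheres in (1) were visible. The natural unbiased estimator and its scaled risk would be

$$\widetilde V(x)=\frac1A\sum_i\frac{\mathbf 1\{X_i>x\}}{2r_i},\qquad H=A\,\mathbf E\|\widetilde V-V\|^2 .$$

We call $H$ the *inhomogeneity*. It is the only feature of the spatial arrangement that we restrict.

Put $\gamma=\int_0^1g$. Then $\gamma A$ is the expected number of observed circles of radius at most one. Put $|V|_\beta^2=\sum_kk^{2\beta}v_k^2$. Let $\Theta_\beta=\Theta_\beta(n)$ be the class of pairs (packing, $R$) such that

$$\gamma A\le n,\qquad \lambda\le P\gamma,\qquad H\le P\gamma,\qquad |V|_\beta^2\le P\gamma^2 .$$

Throughout, $P$ is fixed and exceeds a sufficiently large absolute constant, and $n\to\infty$. The classes decrease as $\beta$ grows. On $\Theta_\infty=\bigcap_\beta\Theta_\beta$ the function $V$ is affine, that is, the squared radii have constant density on $[0,1]$.

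An estimator $T$ is any measurable function of the data, $R$ and $n$. Its normalized risk is

$$\mathcal R_M(T)=\frac{\pi^2MA}{\gamma}\,\mathbf E\|T-V\|^2 .$$

We first record the benchmark for known smoothness.

**Proposition 1.** *For $\beta\ge3/2$ and $M=1,2$,*

$$\inf_T\sup_{\Theta_\beta}\mathcal R_M(T)=(1+o(1))\frac{\log n}{2\beta}.$$

*This value is attained by $\widehat V_W$ with $W=\lceil n^{1/(2\beta)}\rceil$. Moreover, $\sup_{\Theta_\infty}\mathcal R_M(\widehat V_2)=O(1)$.*

An estimator is *exactly adaptive* if it attains this value for all $\beta\ge3/2$ at once. Our first main result shows that one section allows much less.

**Theorem 1.** *Let $M=1$ and $\beta\ge3/2$. If $\sup_{\Theta_\beta}\mathcal R_1(T)\le n^{o(1)}$, then*

$$\sup_{\Theta_\infty}\mathcal R_1(T)\ge(1+o(1))\frac{\log n}{2\max(\beta,9)}.$$

**Remark 1.** For $\beta\ge9$ the bound is attained by the non-adaptive estimator of Proposition 1. For any $\beta\ge3/2$ and $\beta'>\max(\beta,9)$, no estimator is asymptotically minimax on both $\Theta_\beta$ and $\Theta_{\beta'}$. Also, no oracle inequality $\mathcal R_1(T)\le C_n(\min_W\mathcal R_1(\widehat V_W)+1)$ can hold on $\Theta_\beta$ with $C_n=o(\log n)$. Indeed, by Proposition 1 it would give the hypothesis of Theorem 1 and contradict its conclusion.

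Now let $M=2$, and let $\widehat v_k,\widehat v_k'$ come from the two sections. The statistic

$$U(W)=\sum_{k<W}\Big(\tfrac14(\widehat v_k-\widehat v_k')^2-\widehat v_k\widehat v_k'\Big)$$

is unbiased for $\mathbf E\|\widehat V_W-V\|^2-\|V\|^2$. Let $\widehat W$ minimize $U$ over $W=2^j$, $0\le j\le\lceil\log_2n\rceil$, and put $V^*=\widehat V_{\widehat W}$.

**Theorem 2.** *Let $M=2$. There is an absolute constant $C$ such that for every packing, every $R\ge1$ and every $n\ge2$,*

$$\big(\mathbf E\|V^*-V\|^2\big)^{1/2}\le\min_{1\le W\le n}\big(\mathbf E\|\widehat V_W-V\|^2\big)^{1/2}+C\sqrt{\frac{\lambda+H}{A}} .$$

**Remark 2.** The estimator $V^*$ is exactly adaptive, and $\sup_{\Theta_\infty}\mathcal R_2(V^*)=O(1)$.

*Proof.* On every $\Theta_\beta$, Theorem 2 gives $\mathcal R_2(V^*)^{1/2}\le\min_{W\le n}\mathcal R_2(\widehat V_W)^{1/2}+O(1)$. Apply Proposition 1. □

Unbiased risk estimation is due to Mallows (1973) and Akaike (1973); see Cavalier, Golubev, Picard and Tsybakov (2002) for inverse problems. The criterion $U$ is its cross-validation form. As in Enikeeva (2004), the remainder is small because the variances $1/k$ are square summable. The proof of Theorem 1 shares with Lepski (1990) and Brown and Low (1996) the principle that good behaviour on a rough alternative forces a rare large error at a smooth point. In those papers the principle applies to a single functional. Here the geometry makes it apply to a global loss, for which adaptation is free in white noise.

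## 3 Auxiliary tools

The letters $C,c$ denote positive constants that do not depend on the packing, $R$ or $n$. They may depend on $\beta$ and on the order of a derivative when these occur.

The first lemma rests on the classical integral geometry of a plane that hits two spheres; compare Hanisch and Stoyan (1981). Let $\varphi$ be a bounded function on $(0,4]$ with values in a Euclidean space. Put

$$\bar\varphi(x)=\frac1{2\sqrt x}\int_{t^2<x}\varphi(x-t^2)\,dt,\qquad Z(\varphi)=\sum_i\big(\varphi(Y_i)-\bar\varphi(X_i)\big),$$

where the sum is over the circles in (1).

**Lemma 1.** *Suppose that for all $0<x\le x'\le4$,*

$$\frac1{2\sqrt{x'}}\iint_{t^2<x,\ t'^2<x'}\big|\langle\varphi(x-t^2),\varphi(x'-t'^2)\rangle\big|\,dt\,dt'\le K(x).$$

*Then $\mathbf E|Z(\varphi)|^2\le A\int|\varphi|^2g+CA\int K\,d\nu$.*

*Proof.* By Fatou's lemma we may assume that the radii are bounded below, so that all sums are bounded. The diagonal terms contribute at most $A\int|\varphi|^2g$. By symmetry, and at the cost of a factor 2, we need only consider pairs $i\ne j$ with $r_i\le r_j$.

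Let $d=|c_i-c_j|$. The third coordinate of $O(c_j-c_i)$ is uniform on $[-d,d]$. Let $\Gamma(\rho)$ be the area of the intersection of two discs of radius $R$ whose centres are at distance $\rho$. By stationarity, the expected sum over pairs equals the expected sum, over $c_i\in[0,1)^3$ and over $j$, of

$$\iint_{|t|<r_i,\ |t'|<r_j}\big\langle\varphi(X_i-t^2)-\bar\varphi(X_i),\ \varphi(X_j-t'^2)-\bar\varphi(X_j)\big\rangle\,\frac{\Gamma\big(\sqrt{d^2-(t-t')^2}\big)}{2d}\,dt\,dt'.$$

The domain is the whole rectangle, because disjointness gives $|t-t'|<r_i+r_j\le d$. Hence the integral vanishes if $\Gamma(\sqrt{d^2-(t-t')^2})$ is replaced by $\Gamma(d)$.

Since $\Gamma$ is $2R$-Lipschitz, these two values differ by at most $8Rr_j^2/d$. Both vanish for $d>2R+4$. So the integral is at most $CR\,K(X_i)\,r_j^3d^{-2}\mathbf 1\{d\le2R+4\}$ in absolute value.

Finally, the balls are disjoint and ball $j$ lies within distance $2d$ of $c_i$. Therefore

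$$\sum_jr_j^3d^{-2}\mathbf 1\{d\le2R+4\}\le C\int_{|z|\le2R+6}|z|^{-2}dz\le CR.\qquad\square$$

For $s>0$ we have $\int(x-t^2-s)_+^{-1/2}dt=\pi\mathbf 1\{x>s\}$. Hence $A^{-1}\sum_i\bar\psi_k(X_i)$ is the $k$th Legendre coefficient of $\widetilde V$, and

$$\varepsilon_k:=\widehat v_k-v_k=\mu_k+\eta_k,\qquad \mu_k=Z(\psi_k)/A,\qquad \sum_k\mathbf E\eta_k^2=H/A. \tag{4}$$

Let $B_0=\{0\}$ and $B_j=\{k:2^{j-1}\le k<2^j\}$ for $j\ge1$.

**Lemma 2.** *For all $W\ge1$, $j\ge0$ and real numbers $u_k$,*

$$A\sum_{k<W}\mathbf E\mu_k^2\le\frac{\gamma}{\pi^2}\log W+C\lambda,\qquad A\sum_{k\in B_j}\mathbf E\mu_k^2\le C\lambda,$$

$$A\,\mathbf E\Big(\sum_{k\in B_j}u_k\mu_k\Big)^2\le C\lambda2^{-j/3}\sum_{k\in B_j}u_k^2 .$$

*Proof.* By (2) and Minkowski's inequality, $\|g\|_{L_{3/2}(0,4)}\le C\lambda$. Summation by parts gives

$$\Big|\sum_{k<W}\frac{\zeta^{2k+1}}{2k+1}\Big|\le C\big(1+\big|\log|1-\zeta^2|\big|\big),\qquad|\zeta|\le1 .$$

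In (3) we have $4y=w^2+w^{-2}+2$ and $c\le|w|\le1$. It follows that $|1-(ww')^2|$ and $|1-(w\overline{w'})^2|$ are at least $c|y-y'|$, and that $|1-w^4|\ge c\sqrt{y|1-y|}$. For $\varphi=(\psi_k)_{k<W}$ we obtain

$$|\langle\varphi(y),\varphi(y')\rangle|\le C\big(1+\big|\log|y-y'|\big|\big),$$

$$|\varphi(y)|^2\le\pi^{-2}\mathbf 1\{y\le1\}\log W+C\big(1+|\log y|+\big|\log|1-y|\big|\big).$$

Lemma 1 with $K(x)=C\sqrt x(1+|\log x|)\le C$ proves the first bound.

For scalar $\varphi$ we may take $K(x)=\|\varphi\|_\infty\int_{t^2<x}|\varphi(x-t^2)|dt$. This gives

$$\mathbf EZ(\varphi)^2\le CA\|\varphi\|_\infty\int|\varphi|g\le CA\lambda\|\varphi\|_\infty\|\varphi\|_{L_3(0,4)} .$$

Since $\|\psi_k\|_\infty^2\le C/(k+1)$, the second bound follows.

For the third, let $\varphi=\sum_{k\in B_j}u_k\psi_k$ with $\sum u_k^2=1$. Then $\|\varphi\|_\infty\le C$. Also $\int\varphi^2\le C2^{-j}$. For $y\le1$ this follows from the orthogonality of the functions $\cos(2k+1)a$ on $[0,\pi/2]$, and for $y>1$ from $|\varphi|\le C\exp(-2^ja)$. Thus $\|\varphi\|_{L_3}\le C2^{-j/3}$. □

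We shall need to bound $|\cdot|_\beta$ by derivatives. If $\varphi$ has Legendre coefficients $\varphi_k$, then $\int_0^1(x(1-x))^p(\varphi^{(p)})^2=\sum_{k\ge p}\frac{(k+p)!}{(k-p)!}\varphi_k^2$. Splitting the sum that defines $|\varphi|_\beta^2$ at $k=L$, we get for any $L\ge1$

$$|\varphi|_\beta^2\le C\sum_{p=\lfloor\beta\rfloor}^{\lfloor\beta\rfloor+1}L^{2\beta-2p}\big(\|\varphi\|^2+\|\varphi^{(p)}\|^2\big). \tag{5}$$

Next we define the packings used for Theorem 1. Fix a density $\rho$ supported in $(-1,1)$ with $\sqrt\rho$ smooth. Let $L\ge1$, let $1\le\ell\le R$ be an integer, and let $0\le f\le1$ be a subprobability density on $(-1,2)$. Let $Q$ be the quantile function of a law that has density $f$ on $(-1,2)$ and its remaining mass in $(-\infty,-1]$. Take the following independent variables:

* $\sigma$ and $\alpha$, uniform on $[0,1)^3$;
* for each $b\in\mathbb Z^3$, a priority and a phase $\phi_b$, both uniform on $[0,1)$;
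* for each $m\in\mathbb Z^3$, a variable $\xi_m$ with density $\rho$.

Let $b(m)$ be the point of highest priority in $m+\{0,\dots,\ell-1\}^3$. Put

$$c_m=4(m+\sigma),\qquad U_m=\alpha\cdot m+\phi_{b(m)}\bmod1,\qquad X_m=Q(U_m)+\xi_m/L,$$

and discard the sites with $X_m\le0$. The result is a packing, which we call a *crystal*. It has three properties that we use repeatedly.

1. The $U_m$ are uniform and pairwise independent.
2. Given $\alpha$, they are still uniform, and sets of sites at sup-distance at least $\ell$ are independent.
3. The function $\Lambda(d)=\mathbf P\{b(d)=b(0)\}$ is positive definite, vanishes for $|d|_\infty\ge\ell$, and satisfies $1-\Lambda(d)\le C|d|/\ell$.

Let $h(t,u)$ be a bounded function on $\mathbb R\times(\mathbb R/\mathbb Z)$ that vanishes for $|t|>2$. Summing over all sites, including the discarded ones, put

$$S(h)=\sum_{|z_m|\le R}h(t_m,U_m),\qquad\bar h(t)=\int_0^1h(t,u)\,du,\qquad h^\circ=h-\bar h .$$

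Let $\operatorname{tv}(\bar h)$ be the total variation of $\bar h$, and let $\operatorname{osc}_J(h)=\sup_{|s|,|s'|\le1/J}\|h(\cdot+s,\cdot+s')-h\|_2$.

**Lemma 3.** *(a) We have $\mathbf ES(h^\circ)^2=A\|h^\circ\|_2^2/64$ and $\operatorname{Var}S(\bar h)\le CA\operatorname{tv}(\bar h)^2$. Every crystal has $H\le C$.*

*(b) For $J\ge1$ and $0<\theta\le1$ there is an event $G$, not depending on $h$, such that $\mathbf P(G^c)\le CJ^2\theta^2$ and*

$$\mathbf E\,\mathbf 1_GS(h^\circ)^2\le CA\Big(\frac{\|h\|_2^2}{\ell\theta}+\operatorname{osc}_J(h)^2\Big),$$

$$\mathbf E\,\mathbf 1_G\big(S(\bar h)-\mathbf ES(\bar h)\big)^2\le CA\operatorname{tv}(\bar h)^2\Big(\frac1{\ell\theta}+\frac1J\Big).$$

*Proof.* Write $e(x)=e^{2\pi\mathrm ix}$. Let $\Psi(\zeta)$, $\zeta\in\mathbb R^2$, be the squared modulus of the Fourier transform of the indicator of the window. Then

$$\int\Psi=A,\qquad\Psi(\zeta)\le CR|\zeta|^{-3},\qquad\int_{|\zeta|>\theta}\Psi\le\frac{CA}{R\theta}.$$

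*The part $\bar h$.* As in Kendall (1948), Parseval's identity in $\sigma$ gives

$$\mathbf E\big[(S(\bar h)-\mathbf ES(\bar h))^2\mid O\big]=64^{-2}\sum_{k\in\mathbb Z^3\setminus0}\Psi(\zeta_k)\,|\widehat{\bar h}(\tau_k)|^2,\qquad(\zeta_k,\tau_k)=Ok/4 .$$

Normalize so that $\operatorname{tv}(\bar h)=1$. Then $|\widehat{\bar h}(\tau)|\le C/(1+|\tau|)$. The point $Ok/4$ is uniform on a sphere. The region $|\zeta_k|>|k|/8$ contributes at most $CR|k|^{-4}$ to the mean of the $k$th term, since $\tau_k$ is uniform. On the remaining region, $\zeta_k$ has density at most $C|k|^{-2}$ and $|\tau_k|\ge c|k|$. That region contributes at most $CA|k|^{-4}$, and at most $CA|k|^{-4}/(R\theta)$ if we also require $|\zeta_k|>\theta$.

Summing over $k$ gives the variance bound in (a). It also gives the second bound in (b) on the event

$$G_1=\{|\zeta_k|>\theta\text{ for all }0<|k|\le J\},\qquad\mathbf P(G_1^c)\le CJ\theta^2 .$$

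*The part $h^\circ$.* The identity in (a) follows from pairwise independence. Let $h_j(t)$ be the Fourier coefficients of $h$ in $u$, and let $\mathcal F(x)=\sum_d\Lambda(d)e(d\cdot x)$. Averaging over the phases, the priorities and $\sigma$ gives

$$\mathbf E[S(h^\circ)^2\mid O,\alpha]=\frac1{64}\sum_{j\ne0}\iint\Psi(\zeta)\,|\widehat h_j(\tau)|^2\,\mathcal F\big(j\alpha+4O^{T}(\zeta,\tau)\big)\,d\zeta\,d\tau .$$

The function $\mathcal F$ is a probability density on the torus. Its mass at distance more than $\theta$ from the origin is at most $C/(\ell\theta)$. To see this, average the bound on $1-\Lambda(d)$ over the multiples $d$ of each coordinate vector with $|d|\le C/\theta$.

Let $G_2$ be the event that $j\alpha+4O^T(0,\tau)$ is at distance more than $5\theta$ from $\mathbb Z^3$ for all $0<|j|\le J$ and $|\tau|\le J$. Each $j\alpha$ is uniform on the torus and has to avoid a tube of volume at most $CJ\theta^2$. So $\mathbf P(G_2^c)\le CJ^2\theta^2$.

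If $|j|,|\tau|\le J$ and $|\zeta|\le\theta$, the mean over $\alpha$ of $\mathbf 1_{G_2}\mathcal F(\cdots)$ is at most $C/(\ell\theta)$. Otherwise it is at most 1. The region $|\zeta|>\theta$ therefore contributes at most $CA\|h\|_2^2/(R\theta)$. The Fourier mass of $h$ on $\max(|j|,|\tau|)>J$ is at most $C\operatorname{osc}_J(h)^2$, by Parseval's identity averaged over the shifts. This proves (b) with $G=G_1\cap G_2$.

*The bound on $H$.* Given $(O,\sigma)$, the summands of $\widetilde V(x)$ are pairwise independent. The mean conditional variance is thus at most $A^{-1}\int(2\sqrt{x'})^{-1}\nu(dx')\le C/A$. The conditional mean is $S(\bar h)/A$, where $\bar h(t)=\mathbf E[\mathbf 1\{X_0>x\vee t^2\}/(2\sqrt{X_0})]$ is bounded and unimodal. Hence $H\le C$. □

The last lemma turns closeness of counting functions into closeness of laws. Its first step is a one-dimensional form of the comparison between transport distance and a negative Sobolev norm (Peyre 2018).

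**Lemma 4.** *Let $\bar N$ be absolutely continuous on $[-1,2]$, with $\bar N(2)=0$ and $-\bar N'(y)\ge cA\sqrt{2-y}$. Take two finite families of points in $(-1,2]$, and let $N_1(y),N_2(y)$ count their points above $y$. Add an independent variable $\xi/L$ to each point, where $\xi$ has density $\rho$, and keep the unordered positive values. The total variation distance between the two resulting laws is at most*

$$CL\Big(\frac1A\sum_{i=1,2}\int_{-1}^2\frac{(N_i(y)-\bar N(y))^2}{\sqrt{2-y}}\,dy\Big)^{1/2}.$$

*Proof.* Arrange each family in decreasing order and continue it by the value $-1$, which never produces a positive observation. For $s>0$ let $y_i(s)$ be term number $\lceil s\rceil$ of family $i$. Let $\bar y(s)$ be the inverse of $\bar N$, also continued by $-1$.

If $y$ lies strictly between $y_i(s)$ and $\bar y(s)$, then $s$ lies between $N_i(y)$ and $\bar N(y)$. Moreover, $|y-\bar y(s)|\le C|s-\bar N(y)|/(A\sqrt{2-y})$. Now $(y_i(s)-\bar y(s))^2$ is the integral of $2|y-\bar y(s)|$ over such $y$. By Fubini's theorem,

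$$\int_0^\infty(y_i(s)-\bar y(s))^2ds\le\frac CA\int_{-1}^2\frac{(N_i-\bar N)^2}{\sqrt{2-y}}\,dy .$$

The triangle inequality then bounds $\sum_k(y_1(k)-y_2(k))^2$. The squared Hellinger distance between the two perturbed sequences is at most $CL^2$ times this sum. □

## 4 Proofs of the main results

### Proof of Proposition 1

By (4) and Lemma 2,

$$\mathbf E\|\widehat V_W-V\|^2\le\frac1{MA}\Big(\sqrt{\pi^{-2}\gamma\log W+C\lambda}+\sqrt H\Big)^2+\sum_{k\ge W}v_k^2 .$$

For $W=\lceil n^{1/(2\beta)}\rceil$ the last sum is at most $P\gamma^2/n\le P\gamma/A$ on $\Theta_\beta$. For $W=2$ it vanishes on $\Theta_\infty$. This gives the upper bounds.

For the lower bound we use very dilute packings. Let $g_0=I\mathbf 1_{(0,2)}$, so that $g_0(y)=2\sqrt{2-y}$ on $(0,2)$. Let $a=\chi\sqrt{g_0}$, where $0\le\chi\le1$ is smooth with support in $(0,1)$. Put

$$a_k(y)=\sqrt2\,a(y)\cos\pi ky,\qquad w_k=\pi^{-1}Ia_k .$$

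The Fresnel integral gives $w_k(x)=\pi^{-1}\sqrt{2/k}\,a(x)\cos(\pi kx+\pi/4)+O(1/k)$ and $|w_k'|\le C\sqrt k$ on $[0,1]$. Let

$$W=\lfloor(n/\log^3n)^{1/(2\beta)}\rfloor,\qquad|\vartheta_k|\le\frac{\log n}{\sqrt n},\qquad f_\vartheta=1-\sum_{k=1}^W\vartheta_kw_k'\quad\text{on }(0,2).$$

Then $If_\vartheta=g_0+\sum\vartheta_ka_k$. Since $\beta\ge3/2$, we have $f_\vartheta=1+o(1)$ uniformly.

Put $\varphi=\sum\vartheta_kw_k$. The operator $I$ is bounded on $L_2[0,1]$, and on the line it is a Fourier multiplier of modulus $C|\tau|^{-1/2}$. Hence $\|\varphi\|^2+\|\varphi^{(p)}\|^2\le CW^{2p-1}\sum\vartheta_k^2$ for $p\ge1$. By (5), $|\varphi|_\beta^2\le CW^{2\beta}n^{-1}\log^2n\to0$.

Let $s=n^{-3}$ and $sA=n/3$. Take a Poisson process of balls with intensity $s'f_\vartheta$, and delete every ball whose centre is within distance 4 of another centre. Choose $s'=s(1+O(s))$ so that the resulting packing has $\nu(dx)=sf_\vartheta(x)dx$. Then $V(x)=s(2-x+\varphi(x))$. Pair correlations vanish beyond distance 8, and the pair density is $O(s^2)$, so $H\le Cs$. Since $\int_0^1g_0<3$, these packings belong to $\Theta_\beta$ for large $n$.

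Each section is within $O(sn)$ in total variation of a Poisson process with intensity $sA\,If_\vartheta$. We may assume $0\le T\le3s$, so that the normalized loss is $O(n)$. Passing to the Poisson model therefore changes $\mathcal R_M$ by $o(1)$.

In that model the Fisher information matrix of $\vartheta$ is at most $(1+o(1))MsA$ times the identity. Give the $\vartheta_k$ independent cosine-squared priors on their range. Each has Fisher information $o(n)$. The van Trees inequality (Gill and Levit 1995) states that if the model and prior information matrices sum to at most $\mathcal I$ times the identity, then the Bayes risk for $\sum b_k\vartheta_k$ is at least $\sum b_k^2/\mathcal I$. Apply it to $V(x)$ and integrate over $x$. The Bayes risk is at least

$$(1+o(1))\frac{s}{MA}\sum_{k\le W}\|w_k\|^2=(1+o(1))\frac{s\log W}{\pi^2MA}\int_0^1\chi^2g_0 .$$

Since $\gamma=(1+o(1))s\int_0^1g_0$, letting $\chi\uparrow1$ completes the proof. □

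### Proof of Theorem 2

We may assume that $s^2=(\lambda+H)/A$ is finite. Write $\mathcal L(W)=\|\widehat V_W-V\|^2$, and use primes for the second section. Expanding the squares gives

$$\mathcal L(W)-U(W)-\|V\|^2=\sum_{k<W}\big(2\varepsilon_k\varepsilon_k'+v_k(\varepsilon_k+\varepsilon_k')\big). \tag{6}$$

No squared error appears on the right, and this is why second moments will suffice.

Let $\langle\cdot,\cdot\rangle_j$ be the scalar product over the block $B_j$. With the convention $0/0=0$, put

$$D=\|\eta\|_{\ell_2}\|\eta'\|_{\ell_2}+\sum_j\big(|\langle\mu,\varepsilon'\rangle_j|+|\langle\eta,\mu'\rangle_j|\big),\qquad E=\|\eta\|_{\ell_2}+\Big(\sum_j\frac{\langle v,\mu\rangle_j^2}{\langle v,v\rangle_j}\Big)^{1/2}.$$

By (4) and Lemma 2, $\mathbf EE^2\le Cs^2$ and $\mathbf E\langle\varepsilon,\varepsilon\rangle_j\le Cs^2$. Conditioning on the second section and using Lemma 2 again gives $\mathbf E\langle\mu,\varepsilon'\rangle_j^2\le Cs^42^{-j/3}$. The same bound holds for $\langle\eta,\mu'\rangle_j$. Thus $\mathbf ED\le Cs^2$.

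Let $W$ be one of the dyadic bandwidths. We have $U(\widehat W)\le U(W)$. The indices between $W$ and $\widehat W$ form a union of blocks, and on them $\sum v_k^2\le\max(\mathcal L(W),\mathcal L(\widehat W))$. If $\mathcal L(\widehat W)\ge\mathcal L(W)$, then (6) and the Cauchy–Schwarz inequality give

$$\mathcal L(\widehat W)\le\mathcal L(W)+2D+(E+E')\,\mathcal L(\widehat W)^{1/2}.$$

In the other case this inequality is trivial. Taking expectations and solving the quadratic inequality, we get $(\mathbf E\mathcal L(\widehat W))^{1/2}\le(\mathbf E\mathcal L(W))^{1/2}+Cs$.

Rounding an arbitrary $W\le n$ up to a power of two adds indices from only one block. It therefore adds at most $Cs^2$ to the risk. □

### Proof of Theorem 1

The classes are nested, so it suffices to treat $\beta>9$. The case $\beta\le9$ follows by letting the smoothness decrease to 9. Fix a small $\delta>0$ and put

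$$q=n^\delta,\qquad L=(nq^{-8})^{1/(2\beta)},\qquad\ell=\lceil Lq^3\rceil,\qquad L_1=L^2\ell^2q^2 .$$

We take $\delta<1/8$ so small that

$$L^9q^{20}=o(\sqrt n). \tag{7}$$

**Step 1. A smooth packing and its alternatives.** Let $\Pi_0$ be the crystal with parameters $L,\ell$ and $Q(u)=6u-4$, so that $f=f_0=1/6$. Its target $V_0$ is affine on $[0,1]$, and its value $\gamma_0$ of $\gamma$ tends to a positive constant. Choose $A=n/(2\gamma_0)$. By Lemma 3(a), $\Pi_0\in\Theta_\infty$ for large $n$.

Let $\omega$ denote all the randomness of $\Pi_0$ and its section except the $\xi_m$. For $y\ge-1$ put

$$N(y)=\#\{m:|z_m|\le R,\ Q(U_m)-t_m^2>y\},\qquad D=N-\mathbf EN .$$

Here $\mathbf EN(y)=(A/64)\int_y^\infty If_0$. Let $\chi$ be a smooth density supported in $(0,1)$. Define

$$\widetilde D(y)=\int D(y+s/L_1)\chi(s)\,ds,\qquad f_\omega=f_0+\frac{64}{\pi A}I\widetilde D''\quad\text{on }(-1,2).$$

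Note that $\widetilde D$ vanishes on $[2,\infty)$. The formula for $I^2$ gives

$$\frac A{64}\int_y^\infty If_\omega=\mathbf EN(y)+\widetilde D(y). \tag{8}$$

The map $D\mapsto I\widetilde D''$ is a convolution whose kernel is bounded by $C(|y|+1/L_1)^{-5/2}$. Hence

$$\|f_\omega-f_0\|_\infty\le CL_1^2\|D\|_{L_2(-1,2)}/A. \tag{9}$$

Whenever $\|f_\omega-f_0\|_\infty\le1/12$, let $\Pi_\omega$ be the crystal with density $f_\omega$, the same $L$, and $\lfloor R\rfloor$ in place of $\ell$. Its target on $[0,1]$ is $V_\omega=V_0+\Delta$, where $\Delta$ is the convolution of $-(\pi A)^{-1}I\widetilde D'$ with the law of $\xi/L$. Explicitly,

$$\Delta(x)=\frac{S(h_x)-\mathbf ES(h_x)}A,\qquad h_x(t,u)=\kappa(6u-4-t^2-x),\quad0\le u<1,$$

$$\kappa(y)=\frac1\pi\iint(y+s'/L-s/L_1)_+^{-1/2}\rho(s')\chi(s)\,ds'ds .$$

The function $\kappa$ is smooth and nonnegative, and it vanishes for $y\le-1/L$. It satisfies

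$$|\kappa^{(p)}(y)|\le C(|y|+1/L)^{-p-1/2},\qquad\kappa(y)=\frac{1+O(1/(Ly))}{\pi\sqrt y}\quad(y\ge4/L). \tag{10}$$

Split $\Delta=\bar\Delta+\Delta^\circ$ according to $h_x=\bar h_x+h_x^\circ$.

**Step 2. The variance of $\Delta^\circ$ is carried by rare events.** The function $\bar h_x(t)=\frac16\int_{-\infty}^{2-t^2-x}\kappa$ is bounded and unimodal. By Lemma 3(a) and (10),

$$A\,\mathbf E\|\Delta^\circ\|^2=\frac1{64}\int_0^1\!\!\int\kappa(y-x)^2If_0(y)\,dy\,dx+O(1)=\frac{\gamma_0}{\pi^2}\log L+O(1). \tag{11}$$

For $J\ge L$, (10) gives $\|h_x\|_2^2\le C\log n$ and $\operatorname{osc}_J(h_x)^2\le C(L^2/J^2+L/J)$. The term $L/J$ accounts for the jump at $u=1$. Apply Lemma 3(b) with $J=Lq$ and $\theta=1/(Lq^2)$. We get an event $G$ with

$$\mathbf P(G^c)\le Cq^{-2},\qquad\mathbf E\,\mathbf 1_G\|\Delta^\circ\|^2\le\frac{C\log n}{qn}. \tag{12}$$

Let $D_0(s)$ be the centred number of sites with $|z_m|\le R$ and $-2<t_m\le s$. Define

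$$E_0=\big\{\|\bar\Delta\|^2\le q/n,\quad|\bar\Delta|_\beta^2\le1/q,\quad\|D_0\|_{L_2(-2,2)}\le q\sqrt n\big\}.$$

For $p\ge1$ we have $\operatorname{tv}(\partial_x^p\bar h_x)\le CL^{p-1/2}$. Lemma 3(a), inequality (5) and Markov's inequality then give $\mathbf P(E_0^c)\le C/q$.

The event $E_0$ depends only on $(O,\sigma)$. At most $CA$ sites have $|z_m|\le R$ and $|t_m|\le2$. So pairwise independence gives $\mathbf E[\|\Delta^\circ\|^2\mid O,\sigma]\le Cn^{-1}\log n$, and

$$\mathbf E\,\mathbf 1_{E_0^c}\|\Delta^\circ\|^2\le\frac{C\log n}{qn}. \tag{13}$$

**Step 3. The rare errors are smooth.** We claim that for each fixed integer $p\ge2$,

$$\mathbf E\,\mathbf 1_{E_0}\|\Delta^\circ\|^4\le\frac{C\ell^2}{n^2},\qquad\mathbf E\,\mathbf 1_{E_0}\|\Delta^\circ\|^2\|(\Delta^\circ)^{(p)}\|^2\le\frac{C\ell^2L^{2p-2}\log n}{n^2}. \tag{14}$$

In this step $p=0$ or $p\ge2$. Let $h_{p,j}(t,x)$ be the $j$th Fourier coefficient in $u$ of $\partial_x^ph_x$. Let $s_d$ be the third coordinate of $4Od$. Put

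$$c_{p,j}(s)=\int_0^1\!\!\int h_{p,j}(t+s,x)\overline{h_{p,j}(t,x)}\,dt\,dx,\qquad\Xi_p=\frac1{64}\sum_{d\in\mathbb Z^3}\Lambda(d)\sum_{j\ne0}e(j\alpha\cdot d)\,c_{p,j}(s_d).$$

We first reduce (14) to a bound on $\mathbf E\,\Xi_0\Xi_p$. Write $\mathbf E'$ for expectation given $(O,\sigma,\alpha)$. Then

$$A^2\,\mathbf E'\|(\Delta^\circ)^{(p)}\|^2=\sum_d\Lambda(d)\sum_{m:\ |z_m|,|z_{m+d}|\le R}K_d(t_m),$$

$$K_d(t)=\int_0^1\!\!\int_0^1\partial_x^ph_x^\circ(t+s_d,u+\alpha\cdot d)\,\partial_x^ph_x^\circ(t,u)\,du\,dx .$$

Only $O(\ell^2)$ vectors $d$ contribute, since they must satisfy $|d|_\infty<\ell$ and $|s_d|\le4$. Each $K_d$ is supported in $(-2,2)$, and $|K_d|+|K_d'|\le CL^{2p+2}$.

Dropping the condition $|z_{m+d}|\le R$ changes $O(R\ell)$ terms of the inner sum. After that, the inner sum equals $(A/64)\int K_d-\int D_0K_d'$. On $E_0$ the total error is at most $C\ell^3RL^{2p+2}$, which is $o(AL^{2p})$ by (7). Thus, for large $n$,

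$$\mathbf E'\|(\Delta^\circ)^{(p)}\|^2\le(\Xi_p+L^{2p})/A\qquad\text{on }E_0 .$$

For centred variables $Z_1,Z_2$, the moment $\mathbf E'Z_1^2Z_2^2$ is at most $3\,\mathbf E'Z_1^2\,\mathbf E'Z_2^2$ plus their joint fourth cumulant. Take $Z_1=\Delta^\circ(x)$ and $Z_2=(\Delta^\circ)^{(p)}(x')$. By property 2 of crystals, only quadruples of sites within sup-distance $3\ell$ of one another contribute to the cumulant. There are $O(A\ell^6)$ of these in the slab $|z|\le R$, $|t|\le2$. So the cumulant is at most $CA^{-3}\ell^6L^{2p+2}=o(A^{-2}L^{2p})$. Integrating over $x$ and $x'$, we obtain

$$\mathbf E\,\mathbf 1_{E_0}\|\Delta^\circ\|^2\|(\Delta^\circ)^{(p)}\|^2\le CA^{-2}\,\mathbf E(\Xi_0+1)(\Xi_p+L^{2p}). \tag{15}$$

Here we used $\Xi_p\ge0$, which holds because $\Lambda$ and the $c_{p,j}$ are positive definite.

Next we bound $c_{p,j}$. Let $\widehat h_{p,j}(\tau,x)$ be the Fourier transform of $h_{p,j}$ in $t$. By Parseval's identity and the bounded support in $t$,

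$$\|c_{p,j}\|_2\le C\sup|\widehat h_{p,j}|\,\sup|h_{p,j}| .$$

Let $p=0$. The function $\pi\kappa$ is an average of functions $(y-a)_+^{-1/2}$ with $|a|\le2/L$. For each of them, substitute $6u-4-t^2-x=a+v^2$. Then $h_{0,j}$ becomes a Fresnel integral in $v$, so $|h_{0,j}|\le C|j|^{-1/2}$. Up to a bounded factor, $\widehat h_{0,j}$ becomes the integral of $e(-j(v^2+t^2)/6-\tau t)$ over a disc. Use polar coordinates about the critical point of the phase. Each ray meets the disc in an interval, and on any interval $|\int e(-jr^2/6)\,r\,dr|\le C/|j|$. Hence $|\widehat h_{0,j}|\le C/|j|$.

Let $p\ge2$. By (10), used directly and after one integration by parts,

$$|h_{p,j}|\le CL^{p-1/2}\min(1,L/|j|).$$

Integrating by parts in the other direction gives

$$(-1)^p\,6\,h_{p,j}=\kappa^{(p-1)}(2-t^2-x)+2\pi\mathrm ij\int_0^1\kappa^{(p-1)}(6u-4-t^2-x)\,e(-ju)\,du .$$

Since $2-x\ge1$, the first term has $L_1(dt)$ norm at most $CL^{p-3/2}$. In the Fourier transform of the second term, take $y=6u-4-t^2-x$ as a variable in place of $u$ and integrate over $t$ first. This is a Fresnel integral over an interval, so it is $O(|j|^{-1/2})$. Also $\int|\kappa^{(p-1)}|\le CL^{p-3/2}$. Hence $|\widehat h_{p,j}|\le CL^{p-3/2}|j|^{1/2}$. Altogether,

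$$\|c_{0,j}\|_2\le C|j|^{-3/2},\qquad\|c_{p,j}\|_2\le CL^{2p-2}|j|^{1/2}\min(1,L/|j|)\quad(p\ge2). \tag{16}$$

Now average over $\alpha$. In $\mathbf E\,\Xi_p$ only $d=0$ survives. By (10), $\mathbf E\,\Xi_0\le C\log n$, and $\mathbf E\,\Xi_p\le CL^{2p}$ for $p\ge2$. In $\mathbf E\,\Xi_0\Xi_p$ only the terms with $jd+j'd'=0$ survive. Those with $d=d'=0$ sum to $\mathbf E\,\Xi_0\,\mathbf E\,\Xi_p$.

For the other terms, write $|j|=ra$ and $|j'|=ra'$ with $a,a'$ coprime. Then $d=a'k$ and $d'=\pm ak$, where $k\in\mathbb Z^3$ and $0<|k|_\infty<\ell/\max(a,a')$. Since $s_d$ is uniform on $[-4|d|,4|d|]$,

$$\mathbf E\,|c_{0,j}(s_d)\,c_{p,j'}(s_{d'})|\le\frac{\|c_{0,j}\|_2\|c_{p,j'}\|_2}{\sqrt{aa'}\,|k|}.$$

The sum of $1/|k|$ over the admissible $k$ is at most $C\ell^2/\max(a,a')^2$. For $p\ge2$, (16) shows that these terms sum to at most

$$C\ell^2L^{2p-2}\sum_{r\ge1}\frac{\min(1,L/r)}r\sum_{a,a'\ge1}\frac1{a^2\max(a,a')^2}\le C\ell^2L^{2p-2}\log n .$$

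For $p=0$ they sum to at most $C\ell^2$. Since $L\le\ell$, inserting these bounds in (15) proves (14).

**Step 4. A good event.** Let $\mathcal G=E_0\cap E_1\cap E_2\cap E_3$, where

$$E_1=\Big\{\|D\|_{L_2(-1,2)}^2\le A\ell^2q,\quad\int_{-1}^2\frac{(D-\widetilde D)^2}{\sqrt{2-y}}\,dy\le\frac A{L^2q}\Big\},$$

$$E_2=\{|\Delta^\circ|_\beta^2\le1/q\},\qquad E_3=\{\|\Delta^\circ\|^2\ge q^{3/2}/n\}.$$

Lemma 3(a) gives $\mathbf ED(y)^2\le CA$, and $\mathbf E(D(y+s)-D(y))^2\le CAs$ for $0<s\le1$. By Markov's inequality and the choice of $L_1$, $\mathbf P(E_1^c)\le C/(\ell^2q)$.

We bound the contributions to $\mathbf E\|\Delta^\circ\|^2$ from the parts of $\mathcal G^c$.

* The event $E_0^c$ contributes at most $C\log n/(qn)$, by (13).
* The event $E_0\setminus E_1$ contributes at most $C/(n\sqrt q)$, by (14) and the Cauchy–Schwarz inequality.
* The event $E_0\setminus E_2$ contributes at most $q\,\mathbf E\,\mathbf 1_{E_0}\|\Delta^\circ\|^2|\Delta^\circ|_\beta^2$. By (5) and (14), this is at most $Cq\ell^2L^{2\beta-2}n^{-2}\log n\le C\log n/(qn)$.
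* The event $E_3^c$ contributes at most $C\log n/(qn)+C/(n\sqrt q)$, by (12).

Together with (11), this gives

$$\mathbf E\,\mathbf 1_{\mathcal G}\|\Delta^\circ\|^2=(1+o(1))\frac{\gamma_0\log L}{\pi^2A}. \tag{17}$$

**Step 5. The estimator must follow the rare error.** Fix $\omega\in\mathcal G$. All bounds in this step are uniform in $\omega$. By (9) and (7),

$$\|f_\omega-f_0\|_\infty\le CL_1^2\ell\sqrt{q/n}\le CL^9q^{20}/\sqrt n\to0 .$$

So $\Pi_\omega$ is defined, and its value of $\gamma$ is $\gamma_0+o(1)$. It has $H\le C$ by Lemma 3(a), and $|V_\omega-V_0|_\beta\le2/\sqrt q$. Hence $\Pi_\omega\in\Theta_\beta$ for large $n$, with the same window.

Let $N^*$ be the analogue of $N$ for an independent section of $\Pi_\omega$. By (8) its mean is $\bar N=\mathbf EN+\widetilde D$, and $\bar N$ satisfies the conditions of Lemma 4. Also $N-\bar N=D-\widetilde D$.

Each $N^*(y)$ has the form $S(h)$, where $h$ is the indicator of a set whose sections in both variables are intervals. For such $h$ we have $\operatorname{osc}_J(h)^2\le C/J$, and here $\bar h$ is unimodal, so $\operatorname{tv}(\bar h)\le2$. Apply Lemma 3(b) to $\Pi_\omega$ with $J=R^{1/3}$ and $\theta=R^{-1/2}$. We get an event $G^*$ of probability $1-O(R^{-1/3})$ such that

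$$\mathbf E\,\mathbf 1_{G^*}(N^*(y)-\bar N(y))^2\le CAR^{-1/3}\qquad\text{for all }y\in[-1,2].$$

Compare the conditional law of the data (1) under $\Pi_0$ given $\omega$ with their unconditional law under $\Pi_\omega$. By Lemma 4 and the definition of $E_1$, the total variation distance between them is at most

$$CR^{-1/3}+CL\big(L^{-2}q^{-1}+R^{-1/3}\big)^{1/2}.$$

This tends to zero, because $L^2\le n^{1/9}$ and $R^{1/3}\ge cn^{1/6}$.

By the hypothesis on $T$ and Markov's inequality, $\|T-V_\omega\|^2\le q/n$ with probability $1-o(1)$ under $\Pi_\omega$. The same is therefore true under $\Pi_0$ given $\omega$. When it happens, the definitions of $E_0$ and $E_3$ give

$$\|T-V_0\|\ge\|\Delta^\circ\|-2\sqrt{q/n}\ge(1-2q^{-1/4})\|\Delta^\circ\| .$$

Integrate over $\omega\in\mathcal G$ and use (17). Under $\Pi_0$ we find

$$\mathcal R_1(T)\ge(1+o(1))\log L=(1-8\delta+o(1))\frac{\log n}{2\beta}.$$

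Since $\delta$ is arbitrarily small, the proof is complete. □

**Concluding remarks.** For known smoothness, two independent sections do no better, to first order, than one section of twice the area. For unknown smoothness they do better, by a factor of order $\log n$ on $\Theta_\infty$.

The results have the following limits. For $3/2\le\beta<9$, Theorem 1 excludes adaptation, but its constant does not match the upper bound. The theorem is a worst-case statement: its crystals depend on $n$ and have long-range order, so it does not rule out adaptation from one section under uniform mixing assumptions. It concerns estimators based on the radii, as in Wicksell's formulation, and we do not know whether the positions of the circles can replace the second section. Finally, we have estimated $V=\lambda(1-F)$. Passing to $F$ requires the functional $\lambda=V(0)$, which is not treated here.
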